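# Posterior large deviations for reversible diffusions: the critical dimension is two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the large deviation principle for the Bayes posterior of a finite Markov chain extends to continuous state spaces. We study the stationary law of a continuously observed gradient diffusion on the $d$-dimensional torus, under priors of full support. For $d=1$ the principle holds for every such prior. For $d=2$ it holds if the supremum norm of the drift has lighter than log-normal prior tails, and no weaker bound on these tails suffices. For $d\ge3$ no such prior gives exponential concentration. In that case, for a family of Gaussian priors and a sufficiently smooth true potential, we find the exact speed and a rate function which is a weighted count of atoms.

**MSC 2020 subject classification**: 60F10, 62M05, 62G20

## 1 Introduction

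A large deviation principle (LDP) for a sequence of posteriors says how quickly the data discredit each false hypothesis. For iid observations, Ganesh and O'Connell proved such principles on finite sets [8] and, for Dirichlet priors, on compact spaces [9]. The rate function is that of Sanov's theorem with its arguments exchanged. On general spaces, Schwartz's theorem [16] gives exponential decay outside weak neighbourhoods of the truth, provided the prior charges its relative entropy neighbourhoods.

Finite Markov chains behave in the same way, as shown by Papangelou [14] and by Eichelsbacher and Ganesh [6]. The latter authors reduce the problem to the iid case. Their LDP needs only that the true transition matrix lie in the support of the prior, and it implies that the posterior for the stationary law concentrates exponentially fast. For regular priors they also obtain a moderate deviation principle (MDP). One may ask how much of this agreement with the iid theory survives on a compact state space.

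Reversible diffusions on a torus are a favourable test case. The stationary law determines the process, and the empirical measure satisfies the LDP of Donsker and Varadhan [5] in every dimension. Posterior contraction rates for periodic diffusions are given in [15, 13, 10], and Bernstein–von Mises theorems covering the stationary law in [13, 11]. These results describe the bulk of the posterior. Large deviation estimates for posteriors with dependent data are developed by Shalizi [17], under uniform convergence assumptions on the likelihood, and by Su and Mukherjee [18]. We know of no earlier LDP for the nonparametric diffusion model.

We show that the answer depends on the dimension. Among priors of full support, the Donsker–Varadhan functional with exchanged arguments is a good rate function for the posterior always if $d=1$, sometimes if $d=2$, and never if $d\ge 3$. The obstruction is a narrow, deep well in the potential, which captures the stationary mass but is rarely met by the observed path. For $d\geq3$ such a well costs almost no likelihood. For $d=2$ it can be hidden in a disc that the path has not yet visited. The largest such disc at time $n$ has radius $e^{-\Theta(\sqrt n)}$, and this leads to a sharp log-normal condition on the prior.

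## 2 Statement of the main results

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and let $M_1(\mathbb T)$ be the set of probability measures on $\mathbb T$. We identify absolutely continuous measures with their densities and write $\mu(f)=\int f\,d\mu$. Let $\mathcal V$ be the space of $V\in C^2(\mathbb T)$ with $\int V\,dx=0$. For $V\in\mathcal V$, the diffusion

$$dX_t=\nabla V(X_t)\,dt+\sqrt2\,dW_t$$

has generator $\mathcal L_V=\Delta+\nabla V\cdot\nabla$ and is reversible with respect to $\rho_V=e^V/\int e^V dx$. Denote the true potential by $V_0\in\mathcal V$ and put $\rho=\rho_{V_0}$. Let $\mathbf P_V$ be the law of the diffusion with potential $V$ and initial law $\rho$. "Almost surely" refers to $\mathbf P=\mathbf P_{V_0}$.

We observe the path on $[0,n]$, $n\in\mathbb N$, and set $L_n=n^{-1}\int_0^n\delta_{X_t}dt$. With $\phi=V-V_0$, Girsanov's and Itô's formulas give the likelihood ratio of $\mathbf P_V$ to $\mathbf P$:

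$$\Lambda_n(V)=\exp\Big(\xi_n(\phi)-\frac n4L_n(|\nabla\phi|^2)\Big),\tag{1}$$

$$\xi_n(\phi)=\frac12\big[\phi(X_n)-\phi(X_0)-nL_n(\mathcal L_{V_0}\phi)\big]=\frac1{\sqrt2}\int_0^n\nabla\phi(X_t)\cdot dW_t .$$

For a prior $\mathcal P$ on $\mathcal V$, the posterior is $d\mathcal P^n=Z_n^{-1}\Lambda_n\,d\mathcal P$, where $Z_n=\int\Lambda_n\,d\mathcal P$. Let $\mathcal Q^n$ be the image of $\mathcal P^n$ under $V\mapsto\rho_V$.

**Assumption A**: $\mathcal P(V:\|\nabla V-\nabla U\|_\infty<\delta)>0$ for all $U\in\mathcal V$ and $\delta>0$.

**Definitions**: Put

$$I(\mu|\rho_V)=\int\Big|\nabla\sqrt{\mu/\rho_V}\Big|^2d\rho_V,\qquad J(\nu)=\frac14\int\big|\nabla\log(\nu/\rho)\big|^2d\rho .$$

Each is $+\infty$ unless the measure has a density and the function being differentiated lies in $H^1(\mathbb T)$. The Donsker–Varadhan rate function for $L_n$ is $I(\cdot|\rho)$, and $J(\rho_V)=I(\rho|\rho_V)$.

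**Theorem 1** *Let Assumption A hold. Suppose that $d=1$, or that $d=2$ and*

$$\lim_{R\to\infty}\frac{\log\mathcal P(\|\nabla V\|_\infty>R)}{(\log R)^2}=-\infty.\tag{2}$$

*Then, almost surely, $\mathcal Q^n$ satisfies the LDP in the total variation topology, with speed $n$ and good rate function $J$.*

There is no entropy condition and no quantitative prior mass condition. By Fernique's theorem, every Gaussian prior on $\mathcal V$ satisfies (2). The next result shows that no weaker tail bound can replace (2). Let $F_\delta$ be the weakly closed set of measures that give mass at least $1-\delta$ to some closed disc of radius $\delta$.

**Theorem 2** *Let $d=2$ and $V_0=0$. Let $\tau:[1,\infty)\to(0,1]$ be non-increasing, with*

$$K:=\liminf_{R\to\infty}\frac{\log(1/\tau(R))}{(\log R)^2}<\infty .$$

*There is a prior satisfying Assumption A and $\mathcal P(\|\nabla V\|_\infty>R)\le\tau(R)$ for all $R\geq1$, such that almost surely*

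$$\limsup_{n\to\infty}\frac1n\log\mathcal Q^n(F_\delta)\ge-\pi K\quad\text{for all }\delta>0 .$$

*On the other hand, $\inf_{F_\delta}J\to\infty$ as $\delta\to0$. Thus the upper bound with rate function $J$ fails, even in the weak topology.*

In higher dimensions no tail condition helps.

**Theorem 3** *Let $d\ge3$ and let Assumption A hold. Almost surely, $n^{-1}\log\mathcal Q^n(G)\to0$ for every non-empty weakly open $G\subseteq M_1(\mathbb T)$.*

In other words, the rate function at speed $n$ in the weak topology is identically zero. The analogue of the almost sure MDP in [6, Corollary 2] fails as well.

**Corollary 1** *Under the assumptions of Theorem 3, let $f\in C(\mathbb T)$ be non-constant. There is a regularly varying sequence $b_n$, with $b_n/n\to0$ and $b_n^2/(n\log\log n)\to\infty$, such that almost surely*

$$\frac n{b_n^2}\log\mathcal Q^n\Big(\nu:\ \nu(f)\ge\rho(f)+t\,\frac{b_n}n\Big)\to0\quad\text{for all }t>0.$$

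For Gaussian priors we can say what replaces Theorem 1. For an integer $s$, let $\mathcal H$ be the space of $h\in H^s(\mathbb T)$ with mean zero, normed by

$$\|h\|_s^2=\int|\nabla^sh|^2dx=\sum_{k\neq0}|2\pi k|^{2s}|\hat h_k|^2 .$$

Define

$$\gamma=\frac{2s-d}{2s-2},\qquad \sigma^2(x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{dz}{\frac12\rho(x)|z|^2+|z|^{2s}} .$$

**Theorem 4** *Let $d\ge3$, let $s>d+1$ be an integer, and let $V_0\in\mathcal H$. Let $\mathcal P$ be the centred Gaussian measure with Cameron–Martin space $\mathcal H$. Almost surely, $\mathcal Q^n$ satisfies the LDP in the weak topology with speed $v_n=n^\gamma(\log n)^2$ and good rate function*

$$J_s(\nu)=\begin{cases}\dfrac{d^2}{8(s-1)^2}\displaystyle\sum_{i=1}^p\frac1{\sigma^2(x_i)},&\text{if }\nu=t_0\rho+\sum_{i=1}^pt_i\delta_{x_i},\\[2mm]+\infty,&\text{otherwise.}\end{cases}$$

*Here $0\le p<\infty$, the $x_i$ are distinct, $t_0\ge0$, and $t_1,\dots,t_p>0$.*

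By scaling, $1/\sigma^2(x)$ is a constant multiple of $\rho(x)^\gamma$. The cost of an atom depends on its position and not on its mass.

**Remarks**: Theorem 3 also holds if only the Markov chain $X_0,X_1,\dots,X_n$ is observed; we explain this after its proof. We do not claim that the restriction on $s$ in Theorem 4 is necessary.

## 3 Proofs of the results

The positive constants $c,C$ may change from line to line. In the proof of Theorem 1 they depend only on $d$ and $V_0$. We begin with a lower bound valid in every dimension. Its probabilistic part is standard [16, 17].

**Lemma 1** *Under Assumption A, almost surely, $n^{-1}\log Z_n\to0$ and $\liminf n^{-1}\log\mathcal Q^n(G)\ge-\inf_GJ$ for every $G$ open in total variation.*

*Proof*: Almost surely $L_n\to\rho$ weakly. On this event, (1) gives $n^{-1}\log\Lambda_n(V)\to-J(\rho_V)$ for every $V$. If $\mathcal P(B)>0$ and $J(\rho_V)<\kappa$ on $B$, Fatou's lemma yields

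$$e^{\kappa n}\int_B\Lambda_n\,d\mathcal P\to\infty.\tag{3}$$

Both $\rho_V$ and $J(\rho_V)$ are continuous in $V$ for the norm $\|\nabla V\|_\infty$. Taking small balls about $V_0$ in (3) gives $\liminf n^{-1}\log Z_n\ge0$. Also, $Z_n$ is a non-negative martingale, so it is almost surely bounded. This proves the first claim.

Let $\nu=e^\psi\rho\in G$ with $\psi\in H^1$, and let $\psi_k$ be mollifications of $\psi$. By Jensen's inequality, $e^{\psi_k}$ is at most the corresponding mollification of $e^\psi$. Hence $e^{\psi_k}\to e^\psi$ in $L^1$, while $\psi_k\to\psi$ in $H^1$. So there is $U\in\mathcal V$ with $\rho_U\in G$ and $J(\rho_U)$ arbitrarily close to $J(\nu)$. Apply (3) to a small ball about $U$. ■

**Proof of Theorem 1**: For $d\le2$ we have the Moser–Trudinger inequality (see [7] for $d=2$; it is elementary for $d=1$). For non-constant $u\in H^1(\mathbb T)$, with $\bar u=\int u\,dx$, it states that

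$$\int\exp\Big(\frac{c\,(u-\bar u)^2}{\|\nabla u\|_2^2}\Big)dx\le C,\qquad\text{and hence}\qquad\int e^{2|u-\bar u|}dx\le Ce^{C\|\nabla u\|_2^2}.\tag{4}$$

Suppose $\nu_k=e^{\psi_k}\rho$ and $J(\nu_k)\le\kappa$. A subsequence of $\psi_k-\bar\psi_k$ converges weakly in $H^1$ and almost everywhere. By (4) the exponentials are bounded in $L^2$, so they converge in $L^1$. Thus a subsequence of $\nu_k$ converges in total variation to some $\nu$ with $J(\nu)\le\kappa$, and $J$ is good.

By Lemma 1, only the upper bound remains. We use a test and a sieve, as in [16, 1]. The test checks that $L_n$ is close to $\rho$ on every cube of a very fine grid. The main point, Lemma 4, is that this one test attains the exponent $J$ against all potentials in the sieve.

The next lemma combines the Feynman–Kac bound used by Wu [19] with a convexity argument familiar from the iid case [3].

**Lemma 2** *Let $f:\mathbb T\to\mathbb R^q$ be bounded and measurable, let $\Gamma\subseteq\mathbb R^q$ be closed and convex, and put $\mathcal C=\{\mu:\mu(f)\in\Gamma\}$. For any $d$ and any $V\in\mathcal V$,*

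$$\mathbf P_V(L_n\in\mathcal C)\le\Big(\int\frac{\rho^2}{\rho_V}dx\Big)^{1/2}\exp\Big(-n\inf_{\mu\in\mathcal C}I(\mu|\rho_V)\Big).$$

*Proof*: For $\theta\in\mathbb R^q$, the operator $\mathcal L_V+\theta\cdot f$ is self-adjoint on $L^2(\rho_V)$. By Rayleigh's principle, the top of its spectrum is

$$\lambda(\theta)=\sup_\mu\,[\theta\cdot\mu(f)-I(\mu|\rho_V)].$$

The Feynman–Kac formula gives $\mathbf E_Ve^{n\theta\cdot L_n(f)}\le\|\rho/\rho_V\|_{L^2(\rho_V)}e^{n\lambda(\theta)}$.

We may take $\Gamma$ compact and non-empty. Let $\kappa<\inf_{\mathcal C}I(\cdot|\rho_V)$. The function $I(\cdot|\rho_V)$ is convex, and its level sets are compact in total variation by Rellich's theorem. Hence $E=\{(\mu(f),t):I(\mu|\rho_V)\le t\}$ is closed, convex and disjoint from $\Gamma\times\{\kappa\}$. Strict separation gives $\theta$ and $\alpha\ge0$ with

$$\sup_{(y,t)\in E}(\theta\cdot y-\alpha t)<\inf_{y\in\Gamma}\theta\cdot y-\alpha\kappa .$$

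Since $t\ge0$ on $E$, we may increase $\alpha$ slightly and then rescale to $\alpha=1$. Thus $\lambda(\theta)<\inf_\Gamma\theta\cdot y-\kappa$, and Markov's inequality finishes the proof. ■

Partition $\mathbb T$ into $m^d$ cubes of side $1/m$. For $0<\eta\le1/4$, let $\mathcal C(m,\eta)$ be the set of $\mu\in M_1(\mathbb T)$ with $e^{-\eta}\le\mu(D)/\rho(D)\le e^\eta$ for each of these cubes $D$.

**Lemma 3** *Fix $\eta$. If $d=1$, let $m_n$ be any sequence of positive integers. If $d=2$, let $m_n=\lceil e^{a\sqrt n}\rceil$ with $a=a(\eta)>0$ sufficiently small. Then almost surely $L_n\in\mathcal C(m_n,\eta)$ for all large $n$.*

*Proof*: For $d=1$, the density of $L_n$, which is the normalised local time, almost surely converges uniformly to $\rho$ [15, Theorem 4.1(i)]. This gives the claim.

Let $d=2$, $m\ge2$ and $\mu=u^2\rho$ with $u\ge0$. Let $D$ be a grid square or the whole torus. Applying Jensen's inequality to (4) under $\rho(\cdot\,|D)$ gives

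$$\frac1{\rho(D)}\int_D(u-\bar u)^2d\rho\le C\,I(\mu|\rho)\log m .$$

Hence both $\sqrt{\mu(D)/\rho(D)}$ and $1$ lie within $C\sqrt{I(\mu|\rho)\log m}$ of $\bar u$. So $|\log(\mu(D)/\rho(D))|\ge\eta$ forces $I(\mu|\rho)\ge c\eta^2/\log m$. Lemma 2 with $V=V_0$, applied to $2m^2$ half-spaces, yields

$$\mathbf P\big(L_n\notin\mathcal C(m,\eta)\big)\le2m^2\exp(-c\eta^2n/\log m).$$

For $m=m_n$ and small $a$, this is summable in $n$. ■

**Lemma 4** *Let $m\ge\eta^{-2}$ and $\|\nabla V\|_\infty\le\eta^2m$. For each $\mu\in\mathcal C(m,\eta)$ with $I(\mu|\rho_V)<\infty$, there is $\nu\in M_1(\mathbb T)$ such that*

$$\|\log(\nu/\rho_V)\|_\infty\le C\eta,\qquad J(\nu)\le e^{C\eta}I(\mu|\rho_V).$$

*Proof*: Write $\alpha\approx\beta$ if $|\log(\alpha/\beta)|\le C\eta$. Put $r=1/(\eta m)\le\eta$ and $B_x=x+[0,r]^d$.

The cube $B_x$ contains a union of grid cubes of volume at least $r^d(1-2\eta)^d$. It is contained in such a union of volume at most $r^d(1+2\eta)^d$, on which $\rho\approx\rho(x)$. Hence $\mu(B_x)\approx r^d\rho(x)$. Also $\rho_V\approx\rho_V(x)$ on $B_x$, because $r\|\nabla V\|_\infty\le\eta$. Writing $\mu=u^2\rho_V$, we obtain

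$$w(x):=r^{-d}\int_{B_x}u^2dy\approx\frac{\rho(x)}{\rho_V(x)} .$$

Let $\nu$ be the probability density proportional to $\rho/w$. Then $\nu\approx\rho_V$.

Since $\nabla w(x)=2r^{-d}\int_{B_x}u\nabla u\,dy$, the Cauchy–Schwarz inequality gives

$$\frac14|\nabla\log w(x)|^2\rho(x)\le\frac{\rho(x)}{w(x)}\,r^{-d}\int_{B_x}|\nabla u|^2dy\le e^{C\eta}r^{-d}\int_{B_x}|\nabla u|^2d\rho_V .$$

Integrating over $x$ gives the bound on $J(\nu)$. ■

We now prove the upper bound. Fix rationals $0<\kappa<\kappa'$ and $\delta>0$. Let $F$ be the set of measures at total variation distance at least $\delta$ from $\{J\le\kappa'\}$. With $C$ as in Lemma 4, choose $\eta$ so that $e^{C\eta}-1<\delta$ and $e^{C\eta}\kappa<\kappa'$. Put

$$S_n=\{V:\|\nabla V\|_\infty\le\eta^2m_n\},\qquad\mathcal C_n=\mathcal C(m_n,\eta).$$

For $d=1$, let $m_n\to\infty$ so fast that $\mathcal P(S_n^c)\le e^{-n^2}$. For $d=2$, take $m_n$ from Lemma 3 and use (2). In both cases $n^{-1}\log\mathcal P(S_n^c)\to-\infty$.

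Let $n$ be large, $V\in S_n$ and $\rho_V\in F$. The infimum $\iota$ of $I(\cdot|\rho_V)$ over $\mathcal C_n$ is finite and attained. Apply Lemma 4 to a minimiser to obtain $\nu=e^\psi\rho$. Since $\nu$ is at distance less than $\delta$ from $\rho_V$, we have $\kappa'<J(\nu)\le e^{C\eta}\iota$, so $\iota>\kappa$. Moreover, $\rho(e^\psi)=1$ and (4) give

$$\int\frac{\rho^2}{\rho_V}dx\le C\rho(e^{-\psi})\rho(e^{\psi})\le C\rho\big(e^{|\psi-\bar\psi|}\big)^2\le Ce^{C\iota}.$$

By Lemma 2, $\mathbf P_V(L_n\in\mathcal C_n)\le Ce^{-(n-C)\iota}\le Ce^{-(n-C)\kappa}$. Fubini's theorem now yields

$$\mathbf E\Big[1(L_n\in\mathcal C_n)\int_{\{\rho_V\in F\}}\Lambda_n\,d\mathcal P\Big]\le Ce^{-(n-C)\kappa}+\mathcal P(S_n^c).$$

By Markov's inequality, the Borel–Cantelli lemma and Lemmas 1 and 3, almost surely $\limsup n^{-1}\log\mathcal Q^n(F)\le-\kappa$.

This holds simultaneously for the countably many choices of $\kappa,\kappa',\delta$. Since $\{J\le\kappa'\}$ is compact, every closed set on which $J>\kappa'$ is contained in one of the corresponding sets $F$. The upper bound follows. ■

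**Proof of Theorem 2**: The level sets of $J$ are compact in $L^1$, hence uniformly integrable. Therefore $\inf_{F_\delta}J\to\infty$ as $\delta\to0$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ which is supported in the open unit disc and equals $1$ on $\{|y|\le1/2\}$. For small $r$, let $V_{x,r}$ be the function $3\log(1/r)\chi((\cdot-x)/r)$ minus its mean. Its stationary law gives mass at most $4r/\pi$ to the complement of the disc of radius $r$ about $x$. Also $\|\nabla V_{x,r}\|_\infty\le Cr^{-1}\log(1/r)$.

Choose $R_k\ge e^k$ with $\log(1/\tau(R_k))=(K+o(1))(\log R_k)^2$, and put $r_k=(\log R_k)^2/R_k$. Taking all $R_k$ large enough, we have $\|\nabla V_{x,r_k}\|_\infty\le R_k$. Let $\mathcal P_k$ be the law of $V_{x,r_k}$ with $x$ uniform on $\mathbb T$.

Let $(U_j)_{j\geq 1}$ be dense in $\mathcal V$. Let $\mathcal P_0$ put mass $2^{-j-1}\tau(1\vee\|\nabla U_j\|_\infty)$ at $U_j$ and its remaining mass at $0$. Define

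$$\mathcal P=\Big(1-\sum_{k\ge1}p_k\Big)\mathcal P_0+\sum_{k\ge1}p_k\mathcal P_k,\qquad p_k=2^{-k-1}\tau(R_k).$$

This prior satisfies Assumption A. As $\tau$ is non-increasing, each of its two parts gives mass at most $\tau(R)/2$ to $\{\|\nabla V\|_\infty>R\}$.

By [4, Theorem 1.2], the time taken by standard Brownian motion on the two-dimensional torus to come within $r$ of every point is almost surely asymptotic to $(2/\pi)(\log r)^2$ as $r\to0$. Our process is this Brownian motion run at twice the speed. Fix $0<\beta<1/\pi$ and put $n_k=\lfloor\beta(\log r_k)^2\rfloor$. Almost surely, for all large $k$, some open disc of radius $2r_k$ is unvisited at time $n_k$.

If $x$ is within $r_k$ of the centre of this disc, then $V_{x,r_k}$ is constant near the observed path, and (1) gives $\Lambda_{n_k}(V_{x,r_k})=1$. So for each $\delta>0$ and all large $k$,

$$\mathcal Q^{n_k}(F_\delta)\ge\frac{p_k\,\pi r_k^2}{Z_{n_k}}=\exp\Big(-\Big(\frac K\beta+o(1)\Big)n_k\Big).$$

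Letting $\beta$ increase to $1/\pi$ along a sequence completes the proof. ■

**Proof of Theorem 3**: Write $\rho[h]=e^h\rho/\rho(e^h)$. The following construction will also be used for Theorem 4.

**Lemma 5** *Let $\nu=t_0\rho+\sum_{i=1}^pt_i\delta_{x_i}$ be as in Theorem 4, and let $\chi_i\in C_c^\infty(\mathbb R^d)$ have maximum $1$. There are numbers $\theta_i(r)\sim d\log(1/r)$ such that*

$$h_r=\sum_{i=1}^p\theta_i(r)\,\chi_i\Big(\frac{\cdot-x_i}r\Big)$$

*satisfies $\rho[h_r]\to\nu$ weakly as $r\to0$.*

*Proof*: Put $T=1/t_0$ if $t_0>0$, and $T=\log(1/r)$ otherwise. For $\theta\geq0$, consider the signed measure $(e^{\theta\chi_i((\cdot-x_i)/r)}-1)\rho$. Its total mass is continuous in $\theta$ and vanishes at $\theta=0$. For each $\delta\in(0,1)$, this mass lies between $c_\delta r^de^{(1-\delta)\theta}-Cr^d$ and $Cr^de^\theta$. So it equals $Tt_i$ at some $\theta_i(r)\sim d\log(1/r)$.

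These signed measures have negative parts of mass $O(r^d)$, and their supports shrink to the distinct points $x_i$. For small $r$, their sum is $e^{h_r}\rho-\rho$. Normalising gives the claim. ■

Any non-empty weakly open $G$ contains a finitely supported measure $\nu$. For small $r$ we then have $\rho[h_r]\in G$, while

$$J(\rho[h_r])=O\big(r^{d-2}(\log r)^2\big)\to0.$$

Thus $\inf_GJ=0$, and Lemma 1 completes the proof of the theorem. ■

Suppose that only $X_0,X_1,\dots,X_n$ are observed. By the data processing inequality, the relative entropy rate between the sampled chains is at most $J(\rho_V)$. The ergodic theorem and Fubini's theorem then give (3) for their likelihood ratio, and the rest of the argument is unchanged.

**Proof of Corollary 1**: Choose $\delta>0$ so that $G=\{\nu:\nu(f)>\rho(f)+\delta\}$ is non-empty. Then $\zeta_n=-n^{-1}\log\mathcal Q^n(G)\to0$ almost surely. Choose integers with $n_{j+1}\ge2n_j$ and $\mathbf P(\sup_{n\ge n_j}\zeta_n>j^{-3})\le2^{-j}$. Put $b_n=n/j$ for $n_j\le n<n_{j+1}$.

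This sequence is regularly varying, and it has the required growth because $j\le1+\log_2n$. By the Borel–Cantelli lemma, $(n/b_n^2)\log\mathcal Q^n(G)=-j^2\zeta_n\to0$ almost surely. For large $n$, the set in the corollary contains $G$. ■

**Proof of Theorem 4**: Since $s>d/2+2$, the prior is carried by $\mathcal V$. On a level set of $J_s$ the number of atoms is bounded, and in a weak limit atoms can only move, merge or vanish. So $J_s$ is lower semicontinuous on the compact space $M_1(\mathbb T)$, and hence good.

Put

$$\varepsilon=n^{-1/(2s-2)},\qquad\ell=\log(1/\varepsilon),\qquad N=n\varepsilon^{d-2}=\varepsilon^{d-2s}=n^\gamma,$$

so that $v_n=4(s-1)^2N\ell^2$. On $\mathcal H$, define the quadratic forms

$$a_n(h)=\frac n2\rho(|\nabla h|^2)+\|h\|_s^2,\qquad\hat a_n(h)=\frac n2L_n(|\nabla h|^2)+\|h\|_s^2 .$$

The posterior is Gaussian (see [10, Lemma 2.3]). To identify it, diagonalise the trace class form $L_n(|\nabla h|^2)$ on $\mathcal H$ and complete the square in each coordinate of (1). This shows that $V-V_0=M_n+Y_n$ under $\mathcal P^n$. Here $Y_n$ is centred Gaussian with Cameron–Martin space $(\mathcal H,\hat a_n)$, and $M_n\in\mathcal H$ solves

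$$\hat a_n(M_n,h)=\xi_n(h)-\langle V_0,h\rangle_s,\qquad h\in\mathcal H.\tag{5}$$

We write $E^n$ for posterior expectation.

**Lemma 6** *Almost surely, $\hat a_n(h)/a_n(h)\to1$ uniformly over non-zero $h\in\mathcal H$, and $\delta_n:=\|M_n\|_\infty+2E^n\|Y_n\|_\infty\to0$.*

*Proof*: Let $|f|\le1$ and $\mu=u^2\rho$ with $u\ge0$. By the Poincaré inequality,

$$|\mu(f)-\rho(f)|^2\le4\rho((u-1)^2)\le8\operatorname{Var}_\rho(u)\le CI(\mu|\rho).$$

So Lemma 2 gives $\mathbf P(|L_n(f)-\rho(f)|\ge t)\le2e^{-cnt^2}$.

Let $e_k(x)=e^{2\pi ik\cdot x}$. The real and imaginary parts of $\xi_n(e_k)$ are values of continuous martingales with quadratic variation at most $Cn|k|^2$, so they have Gaussian tails on that scale. A union bound shows that almost surely, for all large $n$ and all $k\ne0$,

$$|(L_n-\rho)(e_k)|\le C\sqrt{\log(n|k|)/n},\qquad|\xi_n(e_k)|\le C|k|\sqrt{n\log(n|k|)}.\tag{6}$$

Put $\omega_k=n|k|^2+|k|^{2s}$, so that $a_n(h)$ is comparable to $\sum\omega_k|\hat h_k|^2$. Splitting each sum at $|k|=1/\varepsilon$ gives

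$$\sum_{k\ne0}\frac{|k|^2\log(n|k|)}{\omega_k}\le\frac{C\log n}{n\varepsilon^d},\qquad\sum_{k\ne0}\frac1{\omega_k}\le\frac CN,\qquad\sum_{k\ne0}\frac1{\sqrt{\omega_k}}\le C\varepsilon^{s-d}.\tag{7}$$

Let $S(h)=\sum|k||\hat h_k|\sqrt{\log(n|k|)}$. By Cauchy–Schwarz and (7), $S(h)^2\le Cn^{-1}\varepsilon^{-d}(\log n)\,a_n(h)$. Expand $|\nabla h|^2$ in a Fourier series, and use (6) together with $\log(n|k-l|)\le C\log(n|k|)\log(n|l|)$. This gives

$$|\hat a_n(h)-a_n(h)|\le C\sqrt n\,S(h)^2\le C\varepsilon^{s-1-d}(\log n)\,a_n(h),$$

which proves the first claim since $s>d+1$.

By (6), $|\xi_n(h)|\le C\sqrt n\,S(h)$. Taking $h=M_n$ in (5) gives $a_n(M_n)\le C\varepsilon^{-d}\log n$. Then (7) yields

$$\|M_n\|_\infty^2\le Ca_n(M_n)/N\le C\varepsilon^{2s-2d}\log n\to0.$$

Finally, by the first claim, the $k$th Fourier coefficient of $Y_n$ has variance at most $C/\omega_k$. So $E^n\|Y_n\|_\infty\le C\varepsilon^{s-d}\to0$ by (7). ■

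From now on, fix a path for which Lemma 6 holds. The ball $\{\|Y_n\|_\infty\le2E^n\|Y_n\|_\infty\}$ is symmetric and has posterior probability at least $1/2$. The Cameron–Martin formula and Borell's isoperimetric inequality (see [2]) therefore give, respectively,

$$\mathcal P^n\big(\|V-V_0-h\|_\infty\le\delta_n\big)\ge\tfrac12e^{-\hat a_n(h)/2},\qquad h\in\mathcal H,\tag{8}$$

$$\mathcal P^n\big(\|V-V_0-h\|_\infty>\delta_n\text{ for all }h\text{ with }\hat a_n(h)\le2t\big)\le e^{-t},\qquad t>0.\tag{9}$$

If $\|V-V_0-h\|_\infty\le\delta_n$, then $\rho_V$ and $\rho[h]$ are within $e^{2\delta_n}-1$ in total variation. What remains is a variational problem.

Let $q=2d/(d-2)$. For $\chi\in L^q(\mathbb R^d)$ with $\nabla\chi,\nabla^s\chi\in L^2$, put

$$\mathcal E_x(\chi)=\int_{\mathbb R^d}\Big(\tfrac12\rho(x)|\nabla\chi|^2+|\nabla^s\chi|^2\Big)dy .$$

Fourier inversion and Cauchy–Schwarz give

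$$\chi(0)^2\le\sigma^2(x)\,\mathcal E_x(\chi).\tag{10}$$

The constant is sharp among Schwartz functions, as one sees by taking $\hat\chi$ to be a smooth truncation of $(\frac12\rho(x)|z|^2+|z|^{2s})^{-1}$. By density it is sharp among functions in $C_c^\infty$.

The next lemma is a concentration-compactness argument in the spirit of Lions [12].

**Lemma 7** *Suppose that, along a subsequence, $h_n\in\mathcal H$, $\limsup a_n(h_n)/(2v_n)\le\kappa$ and $\rho[h_n]\to\nu$ weakly. Then $J_s(\nu)\le\kappa$.*

*Proof*: Put $g_n=h_n/\ell$. The assumption reads

$$\limsup\Big[\tfrac12\varepsilon^{2-d}\rho(|\nabla g_n|^2)+\varepsilon^{2s-d}\|g_n\|_s^2\Big]\le8(s-1)^2\kappa.\tag{11}$$

By the Sobolev inequality, $\int|g_n|^qdx\le C\varepsilon^d$.

Call $x$ a *peak* of a subsequence if, along it, there are points $y_n\to x$ with $\liminf g_n(y_n)\ge d$. At a peak, the functions $y\mapsto g_n(y_n+\varepsilon y)$ are bounded in $H^s$ on every ball. A further subsequence converges weakly in $H^s_{\rm loc}$, and locally uniformly, to some $\chi\in L^q(\mathbb R^d)$ with $\chi(0)\ge d$.

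Let $x_1,\dots,x_p$ be distinct peaks of one subsequence, with limits $\chi_1,\dots,\chi_p$. For each fixed $R$, the corresponding balls of radius $R\varepsilon$ are eventually disjoint. Weak lower semicontinuity on these balls, followed by $R\to\infty$, gives with (10) and (11)

$$d^2\sum_{i=1}^p\frac1{\sigma^2(x_i)}\le\sum_{i=1}^p\mathcal E_{x_i}(\chi_i)\le8(s-1)^2\kappa.\tag{12}$$

In particular $p$ is bounded. Pass to a subsequence with the largest possible number of peaks, and call them $x_1,\dots,x_p$.

Let $O$ be any open set containing these points. By maximality, there is $\delta\in(0,d)$ such that $g_n\le d-\delta$ outside $O$ for all large $n$. Thus $e^{h_n}\le\varepsilon^{\delta-d}$ there. The set $\{|h_n|>1/\ell\}$ has volume at most $C\ell^{2q}\varepsilon^d$, so

$$\int_{\mathbb T\setminus O}|e^{h_n}-1|\,d\rho\le C/\ell+C\ell^{2q}\varepsilon^\delta\to0 .$$

By Jensen's inequality $1/\rho(e^{h_n})$ is bounded, and we may assume that it converges to some $t_0$. As $O$ is arbitrary, $\nu$ agrees with $t_0\rho$ outside $\{x_1,\dots,x_p\}$. Now (12) gives $J_s(\nu)\le\kappa$. ■

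For the upper bound, let $F$ be weakly closed and $0<\kappa<\inf_FJ_s$. For large $n$, no $V$ with $\rho_V\in F$ lies within $\delta_n$ of some $V_0+h$ with $\hat a_n(h)\le2\kappa v_n$. Otherwise, compactness and Lemmas 6 and 7 would produce $\nu\in F$ with $J_s(\nu)\le\kappa$. Hence (9) gives $\mathcal Q^n(F)\le e^{-\kappa v_n}$ for large $n$.

For the lower bound, let $G$ be weakly open, let $\nu\in G$ have $J_s(\nu)<\infty$, and let $\delta>0$. By the sharpness of (10), there are $\chi_i\in C_c^\infty$ with maximum $1$ and $\mathcal E_{x_i}(\chi_i)\le(1+\delta)/\sigma^2(x_i)$. Let $h_n$ be the function of Lemma 5 with $r=\varepsilon$, minus its mean. The bumps have disjoint supports for large $n$, so scaling gives

$$a_n(h_n)=(1+o(1))\,Nd^2\ell^2\sum_i\mathcal E_{x_i}(\chi_i)\le2(1+\delta+o(1))\,v_nJ_s(\nu).$$

Since $\rho[h_n]\to\nu$, for large $n$ every $V$ within $\delta_n$ of $V_0+h_n$ has $\rho_V\in G$. By (8) and Lemma 6,

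$$\liminf_{n\to\infty} v_n^{-1}\log\mathcal Q^n(G)\ge-(1+\delta)J_s(\nu).$$

Letting $\delta\to0$ completes the proof of Theorem 4. ■
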